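# Oracle variable selection in single-index models under the linearity condition, without coverage or link smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the model $Y=G(\eta^TX,e)$ with an unknown measurable link, under the linearity condition and with $2+\kappa$ moments of the predictors. The oracle theorem of Zhu, Qian and Lin (2011) needs a transformation of $Y$ to be correlated with $X$. We remove this requirement and assume no smoothness of the link. Suppose first that the dimension $p$ is fixed, $X$ has a joint density (continuous, discrete or mixed), and $Y$ depends on $X$. Then one estimator has the oracle property whenever $\eta$ is identified. When $p$ grows, we keep the law of $(\eta^TX,Y)$ fixed and assume either a nonconstant inverse regression or a compactness condition on bivariate projections. An $s$-sparse direction is then recovered at the rate $\{s\log(pn)/n\}^{1/2}$, and its support is found if the nonzero coefficients are of larger order. If the joint law of the response and the active predictors is also fixed, the estimator is root-$n$ normal. Under finite Fisher information it attains the efficiency bound of the model, which we compute. The estimator uses an exhaustive search over supports.

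**Keywords** Dimension reduction · Linearity condition · Oracle · Semiparametric efficiency · Sparsity · Stein kernel

## 1 Introduction

Let $Y$ be a real response and $X$ a vector of $p\ge2$ predictors. The single-index model of Li and Duan (1989) and Li (1991) is

$$Y=G(\eta^TX,e),\tag{1}$$

where $G$ is unknown and $e$ is independent of $X$. Equivalently, $Y$ and $X$ are independent given $T=\eta^TX$. We take $|\eta|=1$ and seek the direction of $\eta$ and its support $\mathcal A$. The usual assumption on the predictors is the linearity condition:

$$E(X\mid T)\ \text{is an affine function of }T.\tag{2}$$

Under (2), the least squares slope of any transformation of $Y$ on $X$ is a multiple of $\eta$. Zhu and Zhu (2009) transformed $Y$ by its distribution function. Zhu, Qian and Lin (2011) used a kernel estimate of its density together with the adaptive lasso. Their Theorem 3 gives consistent selection and asymptotic normality for fixed $p$, with four moments of $X$ and a smooth response density. It tacitly requires the multiple to be nonzero. This fails already in the centred Gaussian linear model, where the transformation is even and $(X,Y)$ has the same law as $(-X,-Y)$.

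High-dimensional versions of this method, and of sliced inverse regression, keep a *coverage* condition: they need at least that $E(X\mid Y)$ is not constant. See Wang et al. (2012), Neykov et al. (2016), Plan and Vershynin (2016), Goldstein et al. (2018) and Lin et al. (2019). Second-moment methods (Cook and Weisberg 1991) add a constant variance condition and still miss some links. Much more general links have been handled for Gaussian or spherically symmetric predictors (Dudeja and Hsu 2018; Damian et al. 2024; Joshi et al. 2025; Chen et al. 2026), whose symmetry is far stronger than (2).

Closest to our method are the estimating equations of Ma and Zhu (2012) and the adaptive estimation result of Shao et al. (2010) under (2). Ma and Zhu (2013) obtained efficient estimators without (2), assuming smooth conditional densities and moments. Xu et al. (2026) study efficiency after screening, for Gaussian predictors and a smooth link. To our knowledge, it was not known whether (2) yields root-$n$ estimation without either coverage or smoothness.

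We show that it does. Let $s$ bound $|\mathcal A|$ and put $r_n=\{s\log(pn)/n\}^{1/2}$. Under the moment and identification conditions of Sect. 2, and with $r_n\to0$, we prove:

(R1) (Nondegeneracy). The moment equations implied by (1) and (2) are violated at least linearly as the direction leaves $\eta$, whatever the link.

(R2) (Rate). The direction can be estimated with error $O(r_n)$.

In Sect. 3 we obtain:

(P1) (Selection). $\mathcal A$ is recovered if the nonzero coefficients are of larger order than $r_n$.

(P2) (Normality). If the law of $(X_{\mathcal A},Y)$ is fixed, the active coefficients are root-$n$ normal, with the covariance obtained when $\mathcal A$ is known.

(P3) (Efficiency). Under finite Fisher information this covariance is the efficiency bound for the model (1)–(2). It never exceeds the bound of Ma and Zhu (2013), which does not use (2), and it can be strictly smaller.

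The conditions cover every model to which the theorem of Zhu, Qian and Lin applies, although our estimator differs from theirs.

The main new step is (R1). If the equations were degenerate, all conditional laws of $T$ given $Y$ would share one Stein kernel. A density is determined by its Stein kernel (Stein 1986; Cacoullos and Papathanasiou 1989), so $Y$ would be independent of $T$. We also borrow Fourier instruments (Bierens 1982), the median of means (see Lugosi and Mendelson 2019) and ridge weighting of infinitely many moments (Carrasco and Florens 2000). Section 4 gives examples. Proofs are in the Appendix.

## 2 Direction recovery

Let $S_m$ be the set of unit vectors in $\mathbb R^p$ with at most $m$ nonzero entries, and write $\mathrm{dist}(b,b')=\min|b\pm b'|$. We observe $n$ independent copies of $(X,Y)$ and know an $s$ with $\eta\in S_s$. Both $p$ and $s$ may depend on $n$. For fixed $p$ one may take $s=p$. Constants $C$ do not depend on $n$.

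**Condition 1.** (1) and (2) hold. The law of $(T,Y)$ does not depend on $n$, and $Y$ is not independent of $T$.

**Condition 2.** For some $\kappa\in(0,1]$ and all $v\in S_{2s}$, we have $E|v^TX|^{2+\kappa}\le C$ and $\mathrm{Var}(v^TX)\ge1/C$.

**Condition 3.** At least one of the following holds.

(a) $E(T\mid Y)$ is not constant.

(b) The integer $s$ and the law of $(X,Y)$ are fixed. The vector $X$ has a density with respect to a product of Lebesgue measures and counting measures on countable sets. Moreover $\eta$ is *identified*: only $\pm\eta$ in $S_s$ satisfy both (1) and (2).

(c) The pairs $(T,u^TX)$, for $u\in S_{2s}$ with $\mathrm{Cov}(u^TX,T)=0$, have densities in a fixed compact subset of $L^1(\mathbb R^2)$. Each member of this subset is positive almost everywhere on some open convex set and zero outside it.

The estimator does not use $\kappa$, the constants, or which alternative holds. Alternative (a) is coverage and contains the setting of Zhu, Qian and Lin. Alternative (c) restricts only the predictors. Given Condition 2, it holds for multivariate $t$ predictors. It also holds for all log-concave predictors, since weak convergence of log-concave densities to a density implies $L^1$ convergence (Cule and Samworth 2010).

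We first work at the population level. List the functions $\cos(\omega t+\omega'y)$ and $\sin(\omega t+\omega'y)$ with rational frequencies. Divide the $k$th by $2^k(1+\omega^2)$ and call the result $g_k(y,t)$. Then $g_k$, $\partial_tg_k$ and $\partial_t^2g_k$ are bounded by $2^{-k}$. By (1) and (2), $E(X\mid Y,T)$ is affine in $T$. We measure the failure of this property in a direction $b$ by

$$M(b)=\sup_{v\in S_{2s}}\ \inf_{a,c\in\mathbb R}\ \sup_k\frac{|E[g_k(Y,b^TX)(v^TX-a-c\,b^TX)]|}{1+|a|+|c|}.\tag{3}$$

Without coverage, $M$ can have false zeros. For standard normal $X$ and a link that is even in $T$, it vanishes at every $b\perp\eta$. We exclude these by prediction. With $\Phi$ the standard normal law, put

$$\ell(h,b)=\int E\{1(Y\le y)-h(y,b^TX)\}^2\,d\Phi(y),\qquad L(b)=\inf_h\ell(h,b).$$

Then $L(b)\ge L(\eta)$, with equality exactly when $Y$ and $X$ are independent given $b^TX$. Fix Lipschitz functions $h_1,h_2,\ldots$ from $\mathbb R^2$ to $[0,1]$ that approximate uniformly every compactly supported continuous function with values in $[0,1]$. Allowing repetitions, order them so that $h_l$ is $l$-Lipschitz. Then $L(b)=\inf_l\ell(h_l,b)$.

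**Theorem 1** *Assume Conditions 1–3.*

1. *$M(\pm\eta)=0$. There is $c_0>0$, free of $n$, such that $M(b)\ge c_0\,\mathrm{dist}(b,\eta)$ for all $b\in S_s$ with $\mathrm{dist}(b,\eta)\le c_0$.*
2. *If $b_n\in S_s$ and integers $l_n\ge1$ satisfy $l_nM(b_n)\to0$ and $\limsup\ell(h_{l_n},b_n)\le L(\eta)$, then $\mathrm{dist}(b_n,\eta)\to0$.*

We turn to the sample. Let $\mathcal N_m\subset S_m$ be a union of $1/n$-nets, one for each support of size $\min(m,p)$, each with at most $(3n)^m$ points. Consider the expectations $E[g_k(Y,b^TX)Z]$ with

$$Z\in\{1,b^TX,v^TX\},\qquad b\in\mathcal N_s,\quad v\in\mathcal N_{2s},\quad k\le\lceil\log_2n\rceil.$$

Let $N$ be their number. Estimate each by the median of its averages over $\lceil8\log(nN)\rceil$ disjoint blocks of equal size. Substituting in (3), with these ranges of $v$ and $k$, gives $\widehat M(b)$. Let $\widehat\ell$ be the sample mean version of $\ell$.

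*Step 1.* Choose $\widetilde b$ to minimize $\min_{l\le r_n^{-1/4}}\widehat\ell(h_l,b)$ over $\{b\in\mathcal N_s:\widehat M(b)\le r_n^{1/2}\}$.

*Step 2.* Choose $\widehat b$ to minimize $\widehat M(b)$ over $\{b\in\mathcal N_s:\mathrm{dist}(b,\widetilde b)\le r_n^{1/4}\}$.

If a step is undefined, its output is arbitrary.

**Theorem 2** *Under Conditions 1–3, if $r_n\to0$, then $P\{\mathrm{dist}(\widehat b,\eta)\le Cr_n\}\to1$ for some constant $C$.*

Apart from $\log(pn)$ in place of $\log(p/s)$, this is the minimax rate of sparse Gaussian linear regression (Raskutti et al. 2011).

## 3 The sparse estimation

### 3.1 The rationale

We threshold $\widehat b$ and then refit, using all the moment equations with optimal weights. For a threshold $t_n$, let $\mathcal A_n=\{j:|\widehat b_j|>t_n\}$.

To describe the refit, let $d=|\mathcal A|\ge2$; for $d=1$ nothing remains to be estimated. Write $X_{\mathcal A}=(X_0,W^T)^T$, where $X_0$ is the first active predictor. In this section and in the proofs of Theorems 3(2) and 4, we rescale the index to $T=X_0+\theta_0^TW$. Write

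$$E(W\mid T)=a_*+c_*T,\qquad R=W-a_*-c_*T,\qquad V(T)=E(RR^T\mid T).$$

For $\xi=(\theta,a,c)\in\mathbb R^{3(d-1)}$ and $T_\theta=X_0+\theta^TW$, define

$$m(\xi)=\big(g_k(Y,T_\theta)(W-a-cT_\theta)\big)_{k\ge1}.$$

This is an element of the Hilbert space $\mathcal H$ of square-summable sequences in $\mathbb R^{d-1}$. It has mean zero at $\xi_0=(\theta_0,a_*,c_*)$.

In the sample we form these objects on $\mathcal A_n$. Let $\widetilde\theta$ be read off from $\widehat b$. Let $(\widetilde a,\widetilde c)$ be the least squares coefficients of $W$ on $(1,T_{\widetilde\theta})$, and put $\widetilde\xi=(\widetilde\theta,\widetilde a,\widetilde c)$. Denote by $\bar m(\xi)$ the sample mean of $m(\xi)$, and by $\widehat\Omega$ that of $m(\widetilde\xi)\otimes m(\widetilde\xi)$. With $\rho_n=1/\log(1/r_n)$ and $\lambda_n=1/\log(1/\rho_n)$, set

$$\widehat\xi=(\widehat\theta,\widehat a,\widehat c)=\arg\min_{|\xi-\widetilde\xi|\le\rho_n}\langle\bar m(\xi),\widehat Q\,\bar m(\xi)\rangle,\qquad\widehat Q=(\widehat\Omega+\lambda_nI)^{-1}.\tag{4}$$

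The estimated direction is $(1,\widehat\theta^T)^T$ on $\mathcal A_n$ and zero elsewhere. Let $\widehat J$ be the derivative of $\bar m$ at $\widehat\xi$, and let $\widehat\Lambda$ be the $\theta$-block of $(\widehat J^*\widehat Q\widehat J)^{-1}$.

### 3.2 The oracle properties

Let $H(y,t)$ range over finite linear combinations of the $g_k$ with coefficients in $\mathbb R^{d-1}$. Define

$$v^T\Lambda v=\inf\big\{E(H^TR)^2:\ EH=E(TH)=0,\ E[V(T)\,\partial_tH]=-v\big\},\tag{5}$$

where $H=H(Y,T)$. The proof below shows that this is a finite quadratic form in $v$, possibly singular. It depends only on the model for $(X_{\mathcal A},Y)$.

**Theorem 3 (Oracle properties)** *Assume Conditions 1–3, $r_n=o(t_n)$ and $\min_{j\in\mathcal A}|\eta_j|\ge2t_n$.*

1. *(Selection). $P(\mathcal A_n=\mathcal A)\to1$.*
2. *(Normality). Suppose also that $\eta_{\mathcal A}$ and the law of $(X_{\mathcal A},Y)$ do not depend on $n$, and $d\ge2$. There is a function $\psi$ with mean zero and covariance $\Lambda$, determined by the model for $(X_{\mathcal A},Y)$, such that*
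$$\sqrt n(\widehat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi(X_{i,\mathcal A},Y_i)+o_P(1)\to_dN(0,\Lambda).$$
*Moreover $\widehat\Lambda\to\Lambda$ in probability.*

In part 2 one can always take $t_n=r_n^{1/2}$. For bounded $s$, the only growth restriction is then $\log p=o(n)$. The procedure run on $X_{\mathcal A}$ alone has the same expansion, so not knowing $\mathcal A$ costs nothing to first order.

For fixed $p$, under Conditions 1 and 2 and for predictors with a density as in (b), the result is exact: the oracle property is attainable if and only if $\eta$ is identified. Necessity holds because no estimator can converge to two different directions under one law.

**Theorem 4 (Efficiency)** *Consider the setting of Theorem 3(2).*

1. *Let $E|X_{\mathcal A}|^4<\infty$, and let $\varphi$ be bounded with $\mathrm{Cov}\{\varphi(Y),T\}\ne0$. Then $\Lambda$ is at most the asymptotic covariance of the estimator of $\theta_0$ given by least squares of $\varphi(Y)$ on $(1,X_{\mathcal A})$.*
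2. *Let $(Y,T,R)$ have density $\pi(y\mid t)f(t,z)$ with respect to a measure $\nu$ times Lebesgue measure. Suppose that $f^{1/2}$ is weakly differentiable with $\int(1+t^2+|z|^2)|\nabla f^{1/2}|^2<\infty$. Suppose that $t\mapsto\pi^{1/2}(\cdot\mid t)$ is locally absolutely continuous in $L^2(\nu)$, with derivative $\zeta\pi^{1/2}/2$, and that $E[(1+|X_{\mathcal A}|^2)\zeta^2]<\infty$. Then $\Lambda$ is the semiparametric efficiency bound for $\theta_0$ in the model (1)–(2) with $\mathcal A$ known. With $f_T$ the density of $T$ and $D=(f_TV)'/f_T$,*
$$u^T\Lambda^{-1}u=E[\zeta^2u^TVu]+\min_{\alpha,\gamma\in\mathbb R^{d-1}}E[(Du+\alpha+\gamma T)^TV^{-1}(Du+\alpha+\gamma T)],\tag{6}$$
*where $V$ and $D$ are evaluated at $T$.*

The first term in (6) is the efficient information of Ma and Zhu (2013). The second is the information that (2) itself carries about the direction. It vanishes for every $u$ exactly when $D$ is affine. This gain relies on (2) being exactly true.

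### 3.3 Numerical issues

Steps 1 and 2 search $(pn)^{O(s)}$ candidates, so the cost is polynomial only for bounded $s$. For general Gaussian links there is evidence of a gap between statistical and computational sample sizes (Damian et al. 2024). The refit has only $3(d-1)$ parameters.

Our tuning sequences were chosen for the proofs, and we report no numerical study. The limits are pointwise in the law of $(T,Y)$. When $s$ grows, we do not claim that the signal condition in Theorem 3 is optimal.

## 4 Examples

*Example 1.* Let $X$ be normal, or multivariate $t$ with more than two degrees of freedom, and assume Conditions 1 and 2. Then (c) holds, so every link under which $Y$ depends on $X$ is covered. This includes discontinuous links, and links for which both $E(X\mid Y)$ and $\mathrm{Var}(X\mid Y)$ are constant.

*Example 2.* Let $X$ be uniform on $\{-1,1\}^2$ and $Y=X_1X_2$. Both $(1,1)$ and $(1,-1)$ satisfy (1) and (2). Thus identification cannot be dropped from (b).

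*Example 3.* In Theorem 4(2), let $R$ be independent of $T$, and let $i_T$ be the Fisher information of $T$ for location. Then $D=Vf_T'/f_T$, and (6) gives

$$\Lambda^{-1}=\{E\zeta^2+i_T-1/\mathrm{Var}(T)\}\,V.$$

This strictly exceeds the classical information $E(\zeta^2)V$ unless $T$ is normal.

## Appendix

We begin with four lemmas. Lemmas 2 and 3 assume Condition 2.

**Lemma 1** *Let $0<\mathrm{Var}(T)<\infty$. Let $w\ge0$ satisfy $0<Ew(T)<\infty$, and let $\alpha,\gamma\in\mathbb R$. Consider the identity*

$$E[w(T)\,\partial_tg(Y,T)]=E[(\alpha+\gamma T)g(Y,T)].\tag{7}$$

*If it holds for all $g_k$ that do not involve $y$, then $T$ is not discrete. If it holds for all $g_k$, then $E(T\mid Y)$ is constant; if in addition $T$ has a density, then $Y$ is independent of $T$.*

*Proof.* By dominated convergence, (7) extends to $g=e^{i(\omega t+\omega'y)}$ for all real frequencies, with $\omega'=0$ in the first case. Taking $g=1$ gives $\alpha=-\gamma ET$, so we may centre $T$ and put $\alpha=0$. Taking $g=\sin(\omega t)/\omega$ and letting $\omega\to0$ gives $Ew(T)=\gamma ET^2$. Hence $\gamma>0$.

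Let $\pi_B(t)=P(Y\in B\mid T=t)$, where $B=\mathbb R$ in the first case and $B$ is any Borel set in the second. Uniqueness of Fourier transforms in $\omega'$ gives

$$i\omega E[w(T)\pi_B(T)e^{i\omega T}]=\gamma E[T\pi_B(T)e^{i\omega T}].\tag{8}$$

At $\omega=0$ this says $E[T1(Y\in B)]=0$, which proves the claim about $E(T\mid Y)$. Therefore

$$q_B(t):=\gamma E[T\pi_B(T)1(T>t)]=-\gamma E[T\pi_B(T)1(T\le t)].$$

This function is integrable, and by Fubini's theorem its Fourier transform is $\gamma E[T\pi_B(T)(e^{i\omega T}-1)]/(i\omega)$. Comparing with (8), and writing $\mu$ for the law of $T$, we obtain

$$w(t)\pi_B(t)\,\mu(dt)=q_B(t)\,dt.$$

For $B=\mathbb R$, the nonzero measure $w\mu$ is thus absolutely continuous, so $T$ is not discrete.

Now let $T$ have density $f_T$, and put $q=q_{\mathbb R}$. The two expressions for $q$ show that $q>0$ on the interior $I$ of the convex hull of the support of $T$. The functions $q_B$ and $q$ are locally absolutely continuous, and almost everywhere

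$$q_B=\pi_Bq,\qquad q_B'=-\gamma t\pi_Bf_T=\pi_Bq'.$$

Hence $(q_B/q)'=0$ almost everywhere on $I$. So $\pi_B$ is almost everywhere constant on $I$, for every $B$. □

Under Condition 3, either $E(T\mid Y)$ is nonconstant, or $T$ is discrete, or $T$ has a density. Together with Condition 1, this shows that (7) cannot hold for all $g_k$, for $T$ or for any nonzero multiple of it.

**Lemma 2** *Let $b_n,b_n^*\in S_s$ and $T^*=b_n^{*T}X$. Suppose that the law of $(T^*,Y)$ is fixed and $E(X\mid Y,T^*)$ is affine in $T^*$. Suppose also that $0<|b_n-b_n^*|\to0$ and $M(b_n)=o(|b_n-b_n^*|)$. Then there are $w,\alpha,\gamma$ as in Lemma 1 such that (7) holds for $T^*$ and all $g_k$ not involving $y$. It holds for all $g_k$ if $Y$ and $X$ are independent given $T^*$.*

*Proof.* We suppress the index $n$. Write $b=\beta b^*+\delta u$, with $\delta>0$, $u\in S_{2s}$ and $\mathrm{Cov}(u^TX,T^*)=0$. By Condition 2, $|\beta-1|+\delta\le C|b-b^*|$. Since $b$ and $b^*$ are unit vectors, eventually $|\beta-1|\le\delta$. Thus $\delta\asymp|b-b^*|$.

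Put $U=u^TX-E(u^TX)$. The mean $E(U\mid Y,T^*)$ is affine in $T^*$, centred and uncorrelated with $T^*$, so it is zero. Expand $g_k(Y,b^TX)$ in its second argument about $\beta T^*+\delta E(u^TX)$. The leading term is orthogonal to $U$, and $U^2$ is uniformly integrable. Hence

$$E[Ug_k(Y,b^TX)]=\delta E[U^2\partial_tg_k(Y,T^*)]+o(\delta).\tag{9}$$

Taking $v=u$ in (3), and absorbing the bounded mean of $u^TX$ in $a$, we find $a,c$ with

$$\sup_k|E[g_k(Y,b^TX)(U-a-c\,b^TX)]|=o(\delta)(1+|a|+|c|).\tag{10}$$

The linear map $(a,c)\mapsto(E[g_k(Y,T^*)(a+cT^*)])_k$ is injective, because $T^*$ is not constant. It is therefore injective on some two coordinates $k$. Since $b^TX-T^*\to0$ in $L^2$, (9) and (10) give $|a|+|c|=O(\delta)$. Along a subsequence, $(a,c)/\delta\to(\alpha,\gamma)$.

The functions $w_n(t)=E(U^2\mid T^*=t)$ are bounded in $L^{1+\kappa/2}$ of the fixed law of $T^*$. A further subsequence converges weakly to some $w\ge0$ with $Ew(T^*)\ge1/C$. We may replace $U^2$ by $w_n(T^*)$ in (9) if $g_k$ does not involve $y$, or if conditional independence holds. Dividing (10) by $\delta$ and passing to the limit gives (7). □

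**Lemma 3** *Let $M(b_n)\to0$ with $b_n\in S_s$, and let $v_n\in S_{2s}$. If $(v_n^TX,b_n^TX,Y)$ converges in law to $(U',T',Y)$, then $E(U'\mid Y,T')$ is affine in $T'$.*

*Proof.* Choose $a_n,c_n$ nearly attaining the infimum in (3) for $v_n$. Along a subsequence, $(1,a_n,c_n)/(1+|a_n|+|c_n|)$ tends to some $(x,a,c)\ne0$. By uniform integrability, $E[g_k(Y,T')(xU'-a-cT')]=0$ for all $k$. Hence $xE(U'\mid Y,T')=a+cT'$. As $\mathrm{Var}(T')>0$, we must have $x\ne0$. □

**Lemma 4** *Fix the law of $(X,Y)$, with $X$ having a density as in Condition 3(b). Then $L$ is continuous at each $b^*$ with a nonzero entry on some Lebesgue coordinate $j$.*

*Proof.* Replace $X_j$ by $b^TX$. For fixed $y$, consider the subdensities of the new vector on $\{Y\le y\}$ and on $\{Y>y\}$. They arise from two fixed $L^1$ functions by an invertible affine substitution in coordinate $j$. They are $L^1$-continuous at $b^*$, as one sees by approximating with continuous, compactly supported functions involving finitely many discrete values. The least risk for predicting $1(Y\le y)$ from coordinate $j$ is Lipschitz in these subdensities. Integrate over $y$. □

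*Proof of Theorem 1.* Since $E(X\mid Y,T)$ is affine in $T$, we have $M(\pm\eta)=0$. If the lower bound in part 1 failed, Lemma 2 would apply with $b_n^*$ equal to $\eta$, or to $-\eta$, along a sequence of models. This would give (7) for all $g_k$, contrary to the remark after Lemma 1.

For part 2, suppose that $\mathrm{dist}(b_n,\eta)$ stays away from zero along a subsequence. We pass freely to further subsequences.

*Case (a).* Put $u_n=\eta-\beta_nb_n$, with $\beta_n$ chosen so that $\mathrm{Cov}(u_n^TX,b_n^TX)=0$. Then $|u_n|$ is bounded below. Let $v_n=u_n/|u_n|$. In Lemma 3, $U'$ and $T'$ are uncorrelated, so $E(U'\mid Y,T')$ is constant. Thus $\mathrm{Cov}\{\varphi(Y),v_n^TX\}\to0$ for every bounded continuous $\varphi$. But (1) and (2) give

$$\mathrm{Cov}\{\varphi(Y),v_n^TX\}=\frac{\mathrm{Cov}\{\varphi(Y),T\}}{\mathrm{Var}(T)}\cdot\frac{\mathrm{Var}(u_n^TX)}{|u_n|}.$$

The last factor is bounded below, and the first is nonzero for some $\varphi$. This is a contradiction.

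*Case (b).* Let $b_n\to b^*\ne\pm\eta$, and put $T^*=b^{*T}X$. By Lemma 3, $E(X\mid Y,T^*)$ is affine in $T^*$, so $b^*$ satisfies (2). We claim that $L(b^*)\le L(\eta)$.

If $b^*$ involves a Lebesgue coordinate, the claim follows from Lemma 4 and $L(b_n)\le\ell(h_{l_n},b_n)$. Otherwise $T^*$ is discrete. Lemma 2 and the first assertion of Lemma 1 then give $|b_n-b^*|\le CM(b_n)$ for large $n$. Since $h_{l_n}$ is $l_n$-Lipschitz,

$$L(b^*)\le\ell(h_{l_n},b^*)\le\ell(h_{l_n},b_n)+Cl_nM(b_n),$$

and the claim follows again. So $b^*$ also satisfies (1), contrary to identification.

*Case (c).* Write $b_n=\beta_n\eta+\delta_nu_n$, with $u_n\in S_{2s}$ and $u_n^TX$ uncorrelated with $T$. We may assume that $(\beta_n,\delta_n)\to(\beta,\delta)$ with $\delta\ne0$, and that the density of $(T,u_n^TX)$ tends in $L^1$ to a member $f$ of the compact set. Let $(T,U)$ have density $f$, and generate $Y$ from $T$ by the fixed link.

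By $L^1$ convergence and Lemma 4, $L(b_n)$ tends to the least risk of prediction from $\beta T+\delta U$. This risk is therefore at most $L(\eta)$. Consequently, for almost every $y$, the function $P(Y\le y\mid T=t)$ agrees almost everywhere on an open convex set with a function of $\beta t+\delta u$. Its distributional derivatives vanish in two independent directions, so it is constant there. Thus $Y$ is independent of $T$, a contradiction. □

*Proof of Theorem 2.* We have $\log(nN)\le Cs\log(pn)$. By Chebyshev's inequality and Condition 2, each block average is within $Cr_n$ of its mean with probability at least $3/4$. By Hoeffding's inequality, each median misses this accuracy with probability at most $1/(nN)$.

The ratio in (3) is Lipschitz in $b$ and in $v$, uniformly in $a,c,k$. The omitted $g_k$ are bounded by $1/n$. Applying Hoeffding's inequality also to the bounded loss, we obtain, with probability tending to one,

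$$|\widehat M(b)-M(b)|+|\widehat\ell(h_l,b)-\ell(h_l,b)|\le Cr_n\qquad(b\in\mathcal N_s,\ l\le r_n^{-1/4}).$$

We work on this event.

Some $b_0\in\mathcal N_s$ lies within $1/n$ of $\eta$. It has $\widehat M(b_0)\le Cr_n$, so it is admissible in Step 1. Hence $M(\widetilde b)\le2r_n^{1/2}$, and for some $l\le r_n^{-1/4}$,

$$\ell(h_l,\widetilde b)\le\min_{l'\le r_n^{-1/4}}\ell(h_{l'},\eta)+Cr_n=L(\eta)+o(1).$$

Apply Theorem 1(2) to the worst pair $(b,l)$ satisfying these deterministic bounds. This gives $\mathrm{dist}(\widetilde b,\eta)=o(1)$, and Theorem 1(1) improves it to $Cr_n^{1/2}$.

So $b_0$ is admissible in Step 2 as well, and every vector admissible there is within $c_0$ of $\pm\eta$. Therefore $c_0\,\mathrm{dist}(\widehat b,\eta)\le M(\widehat b)\le Cr_n$. □

*Proof of Theorem 3.* The assumptions force $r_n\to0$. Part 1 follows from Theorem 2. For part 2 we work on the event $\mathcal A_n=\mathcal A$. Write $m=m(\xi_0)$, $\Omega=E(m\otimes m)$, $Q=(\Omega+\lambda_nI)^{-1}$ and $J=E\nabla m(\xi_0)$.

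*The derivative is injective.* For $\xi'=(u,a',c')$, put $\alpha=a'+c_*u^Ta_*$ and $\gamma=c'+c_*u^Tc_*$. Since $E(R\mid Y,T)=0$ and $E(RR^T\mid Y,T)=V(T)$,

$$(J\xi')_k=E[\partial_tg_k(Y,T)V(T)]u-E[g_k(Y,T)(\alpha+\gamma T)].\tag{11}$$

Suppose $J\xi'=0$. If $u\ne0$, multiplying by $u^T$ gives (7) with $w=u^TVu$. Here $Ew(T)>0$, because $(T,R)$ is an invertible affine image of $X_{\mathcal A}$. This is impossible by Lemma 1. Hence $u=0$, then $\alpha+\gamma T=0$ almost surely, and so $\xi'=0$. As $\Omega$ is bounded, it follows that $J^*QJ\succeq I/C$.

*Linearization.* For $|\xi-\xi_0|\le2\rho_n$, both $\nabla m(\xi)$ and $m(\xi)\otimes m(\xi)$ differ from their values at $\xi_0$ by at most

$$C(1+|X_{\mathcal A}|)^2\min\{1,\rho_n(1+|X_{\mathcal A}|)\}\le C\rho_n^\kappa(1+|X_{\mathcal A}|)^{2+\kappa}.$$

At $\xi_0$ they have finite moments of order $1+\kappa/2$ in Hilbert–Schmidt norm. Truncation at $n^{2/(2+\kappa)}$ shows that their averages converge at the rate $n^{-\kappa/(2+\kappa)}=o(\rho_n^\kappa)$. The same rate holds for the first and second sample moments of $X_{\mathcal A}$, so $|\widetilde\xi-\xi_0|=o_P(\rho_n)$. Thus

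$$\|\widehat\Omega-\Omega\|+\sup_{|\xi-\xi_0|\le2\rho_n}\|\nabla\bar m(\xi)-J\|=O_P(\rho_n^\kappa),\qquad\|\widehat Q-Q\|=O_P(\rho_n^\kappa\lambda_n^{-2}).\tag{12}$$

Note that $\rho_n^\kappa\lambda_n^{-3}\to0$.

With probability tending to one, $\xi_0$ is admissible in (4) and $I/C\preceq\widehat Q\preceq I/\lambda_n$. Since $|\bar m(\xi_0)|=O_P(n^{-1/2})$, we get $|\bar m(\widehat\xi)|=O_P\{(n\lambda_n)^{-1/2}\}$. By (12) and the injectivity of $J$, $|\widehat\xi-\xi_0|$ has the same order.

So $\widehat\xi$ is an interior point, and $\widehat J^*\widehat Q\bar m(\widehat\xi)=0$. By (12),

$$J^*Q\{\bar m(\xi_0)+J(\widehat\xi-\xi_0)\}=O_P\{\rho_n^\kappa\lambda_n^{-2}(n\lambda_n)^{-1/2}\}=o_P(n^{-1/2}).$$

For each $x\in\mathbb R^{3(d-1)}$ this reads

$$x^T(\widehat\xi-\xi_0)=\langle w_n,\bar m(\xi_0)\rangle+o_P(n^{-1/2}),\qquad w_n=-QJ(J^*QJ)^{-1}x.\tag{13}$$

*The limit.* The set $\{\langle w,m\rangle:w\in\mathcal H,\ J^*w=-x\}$ is a nonempty affine subset of $L^2$. Let $\psi_x$ be the element of least norm in its closure.

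The vector $w_n$ minimizes $E\langle w,m\rangle^2+\lambda_n|w|^2$ subject to $J^*w=-x$, and the minimum is $x^T(J^*QJ)^{-1}x$. Since $\lambda_n\to0$, this minimum tends to $E\psi_x^2$. By the projection theorem,

$$E(\langle w_n,m\rangle-\psi_x)^2=E\langle w_n,m\rangle^2-E\psi_x^2\to0.$$

In particular $\psi_x$ is centred and linear in $x$, and it may replace $\langle w_n,m\rangle$ in (13).

Take $x=(v,0,0)$ and define $\psi$ by $v^T\psi=\psi_x$. With $H=\sum_k(w)_kg_k$, (11) turns $J^*w=-x$ into the constraints of (5). Finitely supported sequences are dense in $\mathcal H$, and $J^*$ maps them onto $\mathbb R^{3(d-1)}$. Restricting to them therefore leaves the infimum unchanged, and $\mathrm{Cov}(\psi)=\Lambda$.

The central limit theorem now gives normality. Finally, (12) gives $(\widehat J^*\widehat Q\widehat J)^{-1}-(J^*QJ)^{-1}=o_P(1)$, so $\widehat\Lambda$ is consistent. □

*Proof of Theorem 4.* For part 1, regress $\varphi(Y)$ on $(1,T,R)$. The population coefficients are $(\alpha_0,\beta_0,0)$, with $\beta_0\ne0$. If $\widehat\beta$ and $\widehat\gamma$ are the fitted coefficients of $T$ and $R$, the estimator of $\theta_0$ is $\theta_0+\widehat\gamma/(\widehat\beta-\widehat\gamma^Tc_*)$. Its contrast along $v$ has influence function $H^TR$, where

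$$H(y,t)=\{EV(T)\}^{-1}v\,\{\varphi(y)-\alpha_0-\beta_0t\}/\beta_0.$$

This $H$ satisfies the constraints in (5).

Approximate $\varphi$ by trigonometric polynomials in $L^2\{(1+|X_{\mathcal A}|^2)dP\}$, and $t$ by $\sin(\omega t)/\omega$ with $\omega\to0$. Then $H^TR$ is approximated in $L^2$, and the constraints hold in the limit. Since $J^*$ is onto, a vanishing correction from a fixed finite-dimensional space restores them exactly. Hence $v^T\Lambda v\le E(H^TR)^2$.

For part 2, we first construct submodels. Keep the law of $(Y,T,R)$ fixed and vary $\xi$. This gives the densities $\pi(y\mid T_\theta)f(T_\theta,W-a-cT_\theta)$. The square root of $\pi f$ lies in the $L^2(\nu)$-valued Sobolev space with gradient weight $1+t^2+|z|^2$. Smooth compactly supported functions are dense in this space, so the affine family is differentiable in quadratic mean. Its score $S$ has the form

$$S^T\xi'=\zeta u^TW+s_X,$$

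where $E(\zeta\mid X_{\mathcal A})=0$ and $s_X$ is a centred function of $(T,R)$.

Before the affine change we may also multiply the density by $\{1+\epsilon\varphi_1(t,z)\}\{1+\epsilon\varphi_2(y,t)\}$. Here $\varphi_1$ and $\varphi_2$ are bounded, with

$$E\varphi_1=0,\qquad E(\varphi_1R\mid T)=0,\qquad E(\varphi_2\mid T)=0.\tag{14}$$

This preserves (1) and (2). Along $\xi=\xi_0+\epsilon\xi'$ the score is $S^T\xi'+\varphi_1+\varphi_2$. Let $\mathcal T$ be the closed span of these scores.

Next, take any path in the model that is differentiable in quadratic mean and has bounded moments of order $2+\kappa$. Let its score be $\dot s$ and its parameter derivative be $\xi'$. Differentiating $E_\epsilon m(\xi_\epsilon)=0$ gives

$$E(m\dot s)=-J\xi'.\tag{15}$$

Thus $E(\psi_x\dot s)=x^T\xi'$, so $\psi_x$ is a gradient. By Theorem 25.20 and Lemma 25.23 of van der Vaart (1998), an estimator that is asymptotically linear with a gradient lying in the closed tangent space is regular and efficient. It therefore suffices to show that $\psi_x\in\mathcal T$.

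Let $\mathcal G$ be the closure of $\{\langle w,m\rangle:w\in\mathcal H\}$. By truncation and the density of trigonometric polynomials, $\mathcal G$ consists of all square-integrable variables $H(Y,T)^TR$. Let $\bar S$ be the projection of $S$ on $\mathcal G$.

By (15), the constraint $J^*w=-x$ says $E(\langle w,m\rangle\bar S)=x$. Since $J$ is injective, $E(\bar S\bar S^T)$ is nonsingular, and

$$\psi_x=x^T\{E(\bar S\bar S^T)\}^{-1}\bar S.$$

As $(T,R)$ has a density, $V(T)$ is almost surely nonsingular. Conditional independence then gives

$$\bar S^T\xi'=\zeta u^TR+z_0(T)^TV(T)^{-1}R,\qquad z_0(T)=E(s_XR\mid T).\tag{16}$$

Hence $(S-\bar S)^T\xi'$ is the sum of $\varphi_2=\zeta u^T(a_*+c_*T)$ and $\varphi_1=s_X-z_0^TV^{-1}R$. These satisfy (14), but may be unbounded.

For $\varphi_2$, truncation followed by conditional centring gives bounded approximations. For $\varphi_1$, let $\varphi_1^{(N)}$ be its truncation at level $N$, and put

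$$R_K=R1(|R|\le K),\qquad V_K=E(R_KR^T\mid T),\qquad E_K=\{V_K\succeq I/K,\ \|V\|\le K\}.$$

The variable

$$1_{E_K}\{\varphi_1^{(N)}-E(\varphi_1^{(N)}R^T\mid T)V_K^{-1}R_K\}$$

is bounded and conditionally orthogonal to $R$. It tends to $\varphi_1$ in $L^2$ as $N\to\infty$ and then $K\to\infty$. Subtracting its mean gives (14). Thus the entries of $\bar S$ lie in $\mathcal T$, and so does $\psi_x$.

Finally, apply (11) and (15) to the $g_k$ that do not involve $y$:

$$E[g_kz_0]=-E[g_k'V]u+E[g_k(\alpha+\gamma T)].$$

By Fourier uniqueness, $f_TV$ is weakly differentiable and $z_0=Du+\alpha+\gamma T$. The two terms in (16) are orthogonal, so

$$E(\bar S^T\xi')^2=E[\zeta^2u^TVu]+E[z_0^TV^{-1}z_0].$$

The matrix $\Lambda$ is the $\theta$-block of $\{E(\bar S\bar S^T)\}^{-1}$. Minimizing the last display over $(a',c')$, or equivalently over $(\alpha,\gamma)$, therefore gives (6). □
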